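\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\Htwo}{\mathbb H^2}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{An Exact Existence Criterion for Constrained Mean-Variance Portfolio Selection with Liabilities}
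\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when continuous-time mean-variance problems with square-integrable liabilities have optimal square-integrable portfolios. The coefficients are bounded and random, the volatility may degenerate, and the constraint is an arbitrary random closed convex set. Arbitrage is allowed at times when the constrained market is incomplete. At all other times the market price of risk is assumed bounded.

For one wealth account we prove a dichotomy governed by a pointwise condition: every feasible position can be replaced by a feasible position with the same drift and risk exposure, whose size is at most a fixed square-integrable process plus a constant times the size of the exposure. If the condition holds, every liability has an optimal portfolio. If it fails, a dense $G_\delta$ set of liabilities has none, and their Tikhonov-regularized portfolios diverge. For any number of jointly constrained accounts, the same condition is equivalent to closedness of the set of attainable terminal wealths.

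A companion theorem for complete markets leads to a full classification of one-account models with constant coefficients and a constant closed convex constraint. In particular, optimal portfolios can fail to exist generically in an arbitrage-free long-only market with two redundant assets and one untraded risk factor.
\end{abstract}

\tableofcontents

\medskip
\noindent\textbf{AMS subject classifications:} 93E20, 91G10, 60H30, 49J55.

\noindent\textbf{Keywords:} Mean-variance portfolio selection; convex constraints; redundant assets; closedness of attainable wealth; Tikhonov regularization.

\section{Introduction}

The continuous-time Markowitz problem is a convex quadratic program in a Hilbert space, and its optimality conditions are well understood. Whether it has a solution is a separate question. With uniformly non-degenerate volatility, terminal wealth controls the size of the portfolio, and existence follows from weak compactness. With degenerate volatility or redundant assets, a minimizing sequence can grow without bound while its terminal wealths converge.

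Zhang and Li \cite{ZL} recently studied this degenerate regime with bounded random coefficients, convex constraints and several wealth accounts. They show that a vanishing Tikhonov penalty selects the optimal portfolio of least norm. For unbounded constraints their theorem has to assume that an optimal portfolio exists. They verify this for two identical unconstrained assets, give a market in which it fails, and point out that a general theory needs an attainment hypothesis. Our aim is to identify that hypothesis in terms of the market data.

Let $K_t$ be the constraint set, and let $B_tu$ and $D_tu$ be the drift and the Brownian exposure produced by a position $u$. The criterion is the following.

\begin{enumerate}
\item[\textbf{(P)}] There are a nonnegative process $a\in\Htwo$ and a constant $c$ such that, for a.e.\ $(t,\omega)$ and every $u\in K_t$, some $v\in K_t$ satisfies
\[
B_tv=B_tu,\qquad D_tv=D_tu,\qquad |v|\le a_t+c|D_tu|.
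\]
\end{enumerate}

Sufficiency follows from a standard energy estimate. Our main result is necessity. The obstacle is that the objective sees only terminal wealth, whereas (P) concerns each instant. Once riskless gains or losses are possible, even in bounded amounts, many wealth paths have the same end point. A cheap portfolio with the right terminal wealth then seems to say nothing about $K_t$ at a given time.

Two restrictions apply. First, the criterion concerns all liabilities $\xi\in L^2$, or a nonmeagre set of them. A single liability, such as $\xi=0$, may have an optimizer although (P) fails. Second, we assume a bounded market price of risk at those instants when the constrained market is complete; see (A2) below. This holds in every model with a bounded market price of risk, and it is void when some Brownian direction is untraded. Example~\ref{ex:order} shows that some such assumption is needed.

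Most work on the stochastic linear-quadratic (LQ) approach to portfolio selection assumes non-degenerate volatility. This includes \cite{ZhouLi,LimZhou} without constraints, \cite{LZL,HuZhou} for cones, and \cite{LH} for convex sets. Delbaen, Monat, Schachermayer, Schweizer and Stricker \cite{DMSSS} relate closedness of the unconstrained space of terminal gains to reverse H\"older inequalities. \v Cern\'y and Czichowsky \cite{CC} treat unconstrained quadratic hedging under the law of one price. The closest constrained results are those of Czichowsky and Schweizer. In \cite{CS11} they characterize closedness in the semimartingale topology, where the whole wealth path is observed. In \cite{CS12,CS13} they give sufficient conditions for closedness of terminal gains, including a martingale condition on the unconstrained prices. These semimartingale papers do not require the positions themselves to be square integrable, as \cite{ZL} and we do. For unconstrained degenerate LQ problems, Sun, Li and Yong \cite{SLY} and Zhang, Yang and Meng \cite{ZYM} show that an optimizer exists exactly when the regularized controls stay bounded. We know of no earlier necessary and sufficient condition on the data under general convex constraints.

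We prove three results, all for bounded coefficients.

\begin{itemize}
\item Under (A2), and for any number of accounts, the set of attainable terminal wealths is closed if and only if (P) holds (Theorem~\ref{thm:closed}).

\item Under (A2) and for one account, (P) gives an optimizer for every liability, while failure of (P) gives none for a generic liability (Theorem~\ref{thm:mv}). The same holds for several accounts if the interest rate is deterministic and the market is incomplete at almost every instant. In these cases the existence hypothesis of \cite{ZL} survives all small liabilities if and only if (P) holds.

\item For one account in a complete market with Lipschitz maximal drift, the dichotomy holds with (P) required only on the efficient boundary (Theorem~\ref{thm:complete}). Together, these theorems classify all one-account models with constant coefficients and constraints (Corollary~\ref{cor:const}).
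\end{itemize}

The proof recovers the wealth path by what we call random audits. We modify a given strategy so that, at a chosen time and with small probability, it switches to collecting nearly the largest possible riskless gain. The switch is triggered by a burst of Brownian noise that can be hedged in at most one direction. Any portfolio replicating the modified claim must therefore hold enough wealth when the audit arrives. Audits of both signs, at all available times, force it to follow the original path. The first step of the proof is a Baire argument, as in the open mapping theorem. The last is a version of Krasnosel'ski\u\i's growth theorem for superposition operators \cite{Kr}.

\paragraph{A fund and its inverse.}
Let $r=0$ and consider long positions in two redundant assets:
\begin{equation}\label{eq:fund}
dX_t=(u_{1,t}-u_{2,t})(b\,dt+dW^1_t)-fu_{2,t}\,dt,\qquad u_{1,t},u_{2,t}\ge0 .
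\end{equation}
The second asset is the inverse of the first and charges a fee $f\ge0$. Every wealth process is a supermartingale under one equivalent measure, so there is no arbitrage. If $W^1$ is the only source of risk, every liability has an optimal portfolio. Now allow liabilities to depend on a second, untraded Brownian motion. For $f=0$ every liability still has an optimizer. For every $f>0$ a generic liability has none. These statements follow from Corollary~\ref{cor:const}. Holding both assets burns money, which a mean-variance investor may wish to do (compare \cite{CLWZ}). However, losses incurred at a square-integrable rate cannot follow an untraded risk exactly (compare \cite{LYZ}).

\medskip
Section~2 fixes notation. Section~3 states the main theorems and gives the estimates for sufficiency. Section~4 proves necessity. Section~5 treats complete markets, constant coefficients and examples. Section~6 concludes, and the appendix proves two auxiliary lemmas.

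\section{Notation and Preliminaries}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\F_t)_{t\le T}$. Stopping times take values in $[0,T]$, and $\E_\tau=\E[\,\cdot\,|\F_\tau]$.

\begin{itemize}
\item $|\cdot|$ and $x\cdot y$ denote the Euclidean norm and inner product of vectors or matrices. The standard basis of $\R^n$ is $e_1,\dots,e_n$, and $\one=\sum_ie_i$.
\item $L^2$ is the space of square-integrable $\F_T$-measurable vectors. $\Htwo$ is the space of predictable processes with $\E\int_0^T|u_t|^2dt<\infty$. Both norms are written $\|\cdot\|$, and $\weak$ denotes weak convergence.
\item $P_0V=V-\E V$ and $\Var V=\|P_0V\|^2$.
\item $K^\infty$ is the recession cone of a closed convex set $K$.
\end{itemize}

We use the standard facts on measurable set-valued maps in \cite[Chapter 14]{RW}, applied to the predictable $\sigma$-field. In particular, a predictable nonempty closed set has countably many predictable selections that are pointwise dense in it. If the set contains $0$, these can be taken bounded.

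The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:back}
Let $\rho\le\rho'$ be stopping times. Suppose that $dV=b\,dt+z\,dW$ on $[\rho,\rho']$, with $V_\rho\in L^2(\F_\rho)$. Suppose also that $|b|\le\alpha+\theta|z|$ there, where $\alpha,z\in\Htwo$ and $\theta$ is a constant. Then
\[
\|V_\rho\|+\|z1_{(\rho,\rho']}\|\le C(\theta,T)\bigl(\|V_{\rho'}\|+\|\alpha\|\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:point}
Let $H_t$ be a predictable closed subset of a Euclidean space, with $0\in H_t$. Let $f_t:H_t\to(-\infty,\infty]$ be lower semicontinuous, with $f_t(0)\ge0$ and $f_t(u)\ge-C|u|^2$. Suppose that, for every selection $u\in\Htwo$ of $H$, the process $f(u)$ is predictable and $\E\int_0^Tf_t(u_t)dt\le C$. Then $\E\int_0^T\sup_{H_t}f_t\,dt\le C$.
\end{lemma}

\section{Market, admissible portfolios, and the existence criterion}

The wealth of $n$ accounts follows
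\begin{equation}\label{eq:wealth}
dX_t=(r_tX_t+B_tu_t)\,dt+(D_tu_t)\,dW_t,\qquad X_0=x_0\in\R^n .
\end{equation}
Here $r_t$ is scalar, and $B_t:\R^m\to\R^n$ and $D_t:\R^m\to\R^{n\times d}$ are linear. For one account with excess returns $\mu_t\in\R^m$ and volatility $\sigma_t\in\R^{m\times d}$, we have $B_tu=\mu_t^\top u$ and $D_tu=u^\top\sigma_t$. Row vectors are identified with elements of $\R^d$. The multi-account model of \cite[Section 4.3]{ZL} is obtained by listing the matrix of positions as a vector $u$.

\begin{enumerate}
\item[\textbf{(A1)}] The processes $r,B,D$ are bounded and predictable. The set $K_t\subset\R^m$ is predictable, closed and convex, and
\[
\U=\{u\in\Htwo:\ u_t\in K_t\ \ dt\otimes d\PP\text{-a.e.}\}\ne\varnothing .
\]
\end{enumerate}

Let $\A=\{X_T^u:u\in\U\}$. For a fixed $\lambda>0$ and a liability $\xi\in L^2$, put
\[
J_\xi(u)=\frac\lambda2\Var(X^u_T-\xi)-\one\cdot\E[X^u_T-\xi],
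\qquad S_\xi=\arg\min_{\U}J_\xi .
\]
The problem in \cite{ZL} is the case $\xi=0$. For $\eps>0$, let $u^\eps_\xi$ be the unique minimizer of $J_\xi+\frac\eps2\|\cdot\|^2$ over $\U$.

Set $\mathcal Y=\{\pm e_1,\dots,\pm e_n,\pm\one\}$. We call the market \emph{incomplete at} $(t,\omega)$ if
\begin{equation}\label{eq:I}
\{y^\top D_tq:\ q\in K_t^\infty\}\ne\R^d\qquad\text{for every }y\in\mathcal Y .
\end{equation}
Thus neither a single account nor the total can obtain every exposure from directions in which trading is unlimited. For one account, \eqref{eq:I} reads $\sigma_t^\top K_t^\infty\ne\R^d$. Let $I$ be the set of $(t,\omega)$ satisfying \eqref{eq:I}.

\begin{enumerate}
\item[\textbf{(A2)}] There is a constant $\theta$ such that, for a.e.\ $(t,\omega)\notin I$, we have $|B_tq|\le\theta|D_tq|$ for all $q\in K_t-K_t$.
\end{enumerate}

\begin{remark}\rm
For one account, (A2) holds for every constraint if $\mu=\sigma\vartheta$ with $\vartheta$ bounded. It holds for every $\mu$ in each of the following cases: $\sigma_t$ has rank less than $d$; short sales are forbidden and $m\le d$; each $K_t$ is bounded, not necessarily uniformly.
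\end{remark}

\subsection{Main results}

\begin{theorem}\label{thm:closed}
Under (A1) and (A2), the following are equivalent.
\begin{enumerate}
\item[(i)] Condition (P) holds.
\item[(ii)] There is $C$ such that every $V\in\A$ equals $X_T^v$ for some $v\in\U$ with $\|v\|\le C(1+\|V\|)$.
\item[(iii)] The set $\A$ is closed in $L^2$. Equivalently, $\inf_{u\in\U}\|X_T^u-\xi\|$ is attained for every $\xi\in L^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mv}
Assume (A1) and (A2). If $n>1$, assume also that $r$ is deterministic and that the market is incomplete a.e.
\begin{enumerate}
\item[(a)] If (P) holds, then $S_\xi\ne\varnothing$ for every $\xi\in L^2$. As $\eps\downarrow0$, $u_\xi^\eps$ converges in $\Htwo$ to the element $u_\xi^\dagger$ of least norm in $S_\xi$, and $\|u^\dagger_\xi\|\le C(1+\|\xi\|)$.
\item[(b)] If (P) fails, then $\{\xi:S_\xi=\varnothing\}$ is a dense $G_\delta$ subset of $L^2$. For every $\xi$ in this set, $\|u_\xi^\eps\|\to\infty$ as $\eps\downarrow0$.
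\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:untraded}
Assume only (A1), and allow liabilities and portfolios to depend on one further independent Brownian motion. Then $\A$ is closed if and only if (P) holds. If $n=1$ or $r$ is deterministic, conclusions (a) and (b) of Theorem~\ref{thm:mv} hold as well.
\end{corollary}

\begin{proof}
All exposures in \eqref{eq:I} now lie in $\R^d\times\{0\}\subset\R^{d+1}$. The enlarged market is therefore incomplete everywhere.
\end{proof}

\subsection{Discounting and first variation}

Put $\beta_t=\exp\int_0^tr_sds$ and $\beta=\beta_T$, and fix $\bar u\in\U$. Replace $K_t$ by $K_t-\bar u_t$, the pair $(B_t,D_t)$ by $\beta_t^{-1}(B_t,D_t)$, and $\xi$ by $\xi-X_T^{\bar u}$. This affects neither the hypotheses nor the conclusions of our theorems. In the proofs we may therefore assume that $0\in K_t$ and $X_T^u=\beta G_T(u)$, where
\[
G_t(u)=\int_0^tB_su_s\,ds+\int_0^t(D_su_s)\,dW_s,
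\qquad G_{s,t}=G_t-G_s .
\]
Let $L$ bound the operator norms of $B_t$ and $D_t$. Then $\|G_\tau(u)\|\le C\|u\|$ for every stopping time $\tau$. The set $\U$ is weakly closed, and $J_\xi$ is weakly lower semicontinuous.

For $u\in K_t$, let $\Lambda_t(u)$ be the point of least norm in
\[
\{v\in K_t:\ B_tv=B_tu,\ D_tv=D_tu\}.
\]
The function $|\Lambda_t(\cdot)|$ is lower semicontinuous on $K_t$, by compactness. If $u\in\U$, then $\Lambda(u)\in\U$ and $G(\Lambda(u))=G(u)$. Condition (P) says that $|\Lambda_t(u)|\le a_t+c|D_tu|$ on $K_t$.

The next lemma is the maximum principle of \cite[Section 3]{ZL} in our notation.

\begin{lemma}\label{lem:foc}
Let $u\in\U$ and $\zeta=\one-\lambda P_0(\beta G_T(u)-\xi)$. For $v\in\U$ and $\Delta=\beta G_T(v-u)$,
\begin{equation}\label{eq:expand}
J_\xi(v)-J_\xi(u)=\frac\lambda2\Var\Delta-\E[\zeta\cdot\Delta].
\end{equation}
Write $Y_t=\E_t[\beta\zeta]=Y_0+\int_0^tZ_s\,dW_s$. If $u\in S_\xi$, then $\E[\zeta\cdot\Delta]\le0$ for all $v\in\U$. Moreover, for a.e.\ $(t,\omega)$, the point $u_t$ maximizes
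\[
\ell_t(q)=Y_t\cdot B_tq+Z_t\cdot D_tq\qquad\text{over }q\in K_t .
\]
\end{lemma}

\begin{proof}
Expanding the square gives \eqref{eq:expand}. Differentiating along the segment from $u$ to $v$ gives the inequality. By It\^o's formula,
\begin{equation}\label{eq:dual}
\E[\beta\zeta\cdot G_T(q)]=\E\int_0^T\ell_t(q_t)\,dt,\qquad q\in\Htwo .
\end{equation}
For the last assertion, let $v$ equal one of the dense selections of $K$ on an arbitrary predictable set, and equal $u$ elsewhere.
\end{proof}

\subsection{Estimates for sufficiency}

\begin{proposition}\label{prop:suff}
Assume (A1), and fix $0\le a\in\Htwo$ and $c\ge0$. Call $v\in\U$ tame if $|v|\le a+c|Dv|$ a.e.
\begin{enumerate}
\item[(i)] Every tame $v$ satisfies $\|v\|\le C(1+\|x+G_T(v)\|)$ for all $x\in\R^n$.
\item[(ii)] Let $n=1$ or let $r$ be deterministic. Suppose that for every $u\in\U$ some tame $v$ satisfies $J_\xi(v)\le J_\xi(u)$. Then $S_\xi$ has an element of norm at most $C(1+\|\xi\|)$.
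\end{enumerate}
\end{proposition}

\begin{proof}
Since $|Bv|\le La+Lc|Dv|$, part (i) follows from Lemma~\ref{lem:back} applied to $x+G(v)$.

For (ii), let $v$ be tame and put $s=\|P_0(\beta G_T(v))\|$. We claim that
\begin{equation}\label{eq:coerc}
\|v\|\le C(1+s).
\end{equation}
If $r$ is deterministic, take $x=-\E G_T(v)$ in (i). If $n=1$, write $Bv=\alpha+\vartheta\cdot Dv$ with predictable $|\alpha|\le La$ and $|\vartheta|\le Lc$. Let $\Gamma$ be the terminal value of the stochastic exponential of $-\int\vartheta\cdot dW$. Then $\|\Gamma\|\le C$, and Girsanov's theorem gives $|\E[\Gamma G_T(v)]|\le C$. Hence
\[
|\E[\beta G_T(v)]|\;\E[\Gamma/\beta]\le C(1+s).
\]
Since $\E[\Gamma/\beta]\ge e^{-T\|r\|_\infty}$, we obtain $\|G_T(v)\|\le C(1+s)$. Now (i) gives \eqref{eq:coerc}.

It follows that $J_\xi(v)-J_\xi(0)\ge\frac\lambda2s^2-\lambda s\|\xi\|-C(1+s)$. A tame $v$ with $J_\xi(v)\le J_\xi(0)$ thus has norm at most $C(1+\|\xi\|)$. There is a minimizing sequence of such controls, and any weak cluster point is optimal.
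\end{proof}

\section{Random audits and necessity of the criterion}

Throughout this section (A1) and (A2) hold, although Lemma~\ref{lem:coin} uses only (A1). For $y\in\mathcal Y$, choose a predictable unit vector $\nu_t^y\in\R^d$ that minimizes
\[
\nu\longmapsto\max\{y^\top(D_tq)\nu:\ q\in K_t^\infty,\ |q|\le1\}.
\]
A convex cone different from $\R^d$ lies in a half-space. So $I$ is the set on which all these minima vanish, and it is predictable. Define the stopping times
\[
\tau_t=\inf\Big\{s\in(t,T]:\int_t^s1_I(s')\,ds'>0\Big\}\wedge T,\qquad t\in[0,T].
\]
They are nondecreasing in $t$. The inequality in (A2) holds a.e.\ on $[t,\tau_t]$. On $\{\tau_t<T\}$, every right neighbourhood of $\tau_t$ meets $I$ in positive measure.

We use the seminorm
\[
[u]=\|G_{\tau_0}(u)\|+\|G_T(u)\| .
\]
A pair $(x,v)\in\R^n\times\U$ \emph{replicates} $u$ if $x+G_T(v)=G_T(u)$. In that case $|x|\le[u]+C\|v\|$.

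\subsection{A coin toss with a one-sided hedge}

The following lemma inserts, in the limit, an independent coin toss at time $\tau$. A bounded sequence of portfolios splits into one portfolio for each outcome and a bet $(x',x'')$ on the toss. Incompleteness lets us prescribe the sign of $y\cdot x'$.

\begin{lemma}\label{lem:coin}
Let $p\in(0,1)$. Let $(\tau,y)$ be either $(0,0)$, or $(\tau_t,y)$ with $t\in[0,T]$ and $y\in\mathcal Y$. There are stopping times $\tau\le\rho_k\le\tau+1/k$ and $\F_{\rho_k}$-measurable variables $M_k\in[0,1]$ with the following properties. Put $\pi_k'=M_k/p$ and $\pi_k''=(1-M_k)/(1-p)$.
\begin{enumerate}
\item[(i)] $\E[M_kV]\to p\,\E V$ for every integrable $V$, and $\PP(\tau<T,\ 0<M_k<1)\to0$.
\item[(ii)] For $u,q\in\U$, the \emph{switch from $u$ to $q$}, defined by $u^k=u+M_k1_{(\rho_k,T]}(q-u)$, belongs to $\U$. It satisfies
\begin{gather*}
\limsup_k\,[u^k-u]\le\sqrt p\,[1_{(\tau,T]}(q-u)],\\
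\pi_k'G_T(u^k)\weak G_\tau(u)+G_{\tau,T}(q),\qquad \pi_k''G_T(u^k)\weak G_T(u).
\end{gather*}
\item[(iii)] Let $v_k\in\U$ with $\limsup_k\|v_k\|\le R$. There are $v',v''\in\U$ and $x',x''\in L^2(\F_\tau)$ such that, along a subsequence,
\begin{gather*}
\pi_k'G_T(v_k)\weak x'+G_T(v'),\qquad \pi_k''G_T(v_k)\weak x''+G_T(v''),\\
v_k1_{[0,\tau]}\weak v'1_{[0,\tau]}=v''1_{[0,\tau]} .
\end{gather*}
Moreover,
\[
\|v'\|\le\frac R{\sqrt p},\qquad\|v''\|\le\frac R{\sqrt{1-p}},\qquad px'+(1-p)x''=0,\qquad y\cdot x'\le0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
There are four steps.

\paragraph{Step 1: Construction.}
Let $\nu=\nu^y$, or any fixed unit vector if $y=0$. Put
\[
h_s^k=\sup_{u\in K_s}\big\{y^\top(D_su)\nu_s-|u|/k\big\}\ge0 .
\]
If $y=0$, then $h^k=0$. Otherwise $h^k$ is finite on $I$, because every limit of $u/|u|$ with $u\in K_s$ and $|u|\to\infty$ lies in $K_s^\infty$.

Let $T_k=(\tau+1/k)\wedge T$. Choose a constant $c_k$ so large that, on $\{\tau<T\}$ and outside an event of probability at most $1/k$, the set $\{s\in(\tau,T_k]:h_s^k\le c_k\}$ has positive measure. Whenever it has, the martingale
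\[
N^k=\int_\tau^{\,\cdot}1_{\{h^k\le c_k\}}\,\nu\cdot dW
\]
is almost surely nonconstant on $[\tau,T_k]$. We can thus choose a constant $d_k\ge k(1+c_k)$ such that
\[
\PP\Big(\tau<T,\ \sup_{[\tau,T_k]}|N^k|<1/d_k\Big)\le2/k .
\]
Let $\rho_k$ be the first time after $\tau$ at which $p+d_kN^k\in\{0,1\}$, capped at $T_k$. Set
\[
\phi_k=d_k1_{\{h^k\le c_k\}}1_{(\tau,\rho_k]},\qquad M_k=p+\int_0^T\phi_k\,\nu\cdot dW .
\]
The second assertion in (i) holds by construction. It\^o's isometry gives $\|\phi_k\|\le1$, and therefore
\begin{equation}\label{eq:phih}
\E\int_0^T\phi_kh^k\,ds\le\frac{c_k}{d_k}\|\phi_k\|^2\le\frac1k .
\end{equation}

\paragraph{Step 2: Proof of (i) and (ii).}
If $U_k$ is $\F_{\rho_k}$-measurable and bounded in $L^2$, then
\begin{equation}\label{eq:mix}
U_k-\E_\tau U_k\weak0 .
\end{equation}
Indeed, its inner product with $V\in L^2$ is $\E[U_k\cdot(\E_{\rho_k}V-\E_\tau V)]$, and Brownian martingales are continuous. Taking $U_k=M_k$ proves the first assertion in (i) for $V\in L^2$, and then for $V\in L^1$ by density.

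The switch is feasible by convexity. For any stopping time $\rho$,
\[
G_\rho(u^k-u)=M_k\,G_\rho\big(1_{(\tau,T]}(q-u)\big)+o(1)\qquad\text{in }L^2 .
\]
The factor multiplying $M_k$ vanishes on $\{\tau=T\}$. Since $M_k^2\le M_k$, and $M_k^2-M_k\to0$ in probability on $\{\tau<T\}$, part (ii) follows from (i).

\paragraph{Step 3: The two limit portfolios.}
The process $\gamma_k=1_{[0,\tau]}+\pi_k'1_{(\rho_k,T]}$ is predictable, with values in $[0,1/p]$. By (i), it tends to $1$ in the weak$^*$ topology of $L^\infty(dt\otimes d\PP)$. Pass to a subsequence with $\gamma_kv_k\weak v'$.

The pair $(\gamma_k,\gamma_kv_k)$ takes values in the closed convex cone generated by $\{1\}\times K_s$. By Mazur's lemma, so does $(1,v')$. Hence $v'\in\U$. The Cauchy--Schwarz inequality gives
\[
\|v'\|^2=\lim_k\E\!\int_0^T\!\gamma_kv_k\cdot v'\,ds
\le\limsup_k\Big(\E\!\int_0^T\!\gamma_k|v_k|^2ds\Big)^{1/2}\Big(\E\!\int_0^T\!\gamma_k|v'|^2ds\Big)^{1/2}
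\le\frac R{\sqrt p}\|v'\| .
\]
Define $v''$ in the same way from $\pi_k''$. On $[0,\tau]$, both $v'$ and $v''$ equal the weak limit of $v_k$.

\paragraph{Step 4: The bet.}
We have
\[
\pi_k'G_T(v_k)=\pi_k'G_{\rho_k}(v_k)+G_{\tau,T}(\gamma_kv_k).
\]
Given $\F_\tau$, the first term on the right has conditional expectation $G_\tau(v_k)+x_k'$, where $x_k'=\E_\tau[\pi_k'G_{\tau,\rho_k}(v_k)]$. Pass to a subsequence with $x_k'\weak x'$. By \eqref{eq:mix}, $\pi_k'G_T(v_k)\weak x'+G_T(v')$. Treat $\pi_k''$ in the same way.

The drift part of $G_{\tau,\rho_k}(v_k)$ is $O(k^{-1/2})$ in $L^2$. Thus
\[
px_k'+(1-p)x_k''=\E_\tau G_{\tau,\rho_k}(v_k)\longrightarrow0 .
\]
Finally, It\^o's isometry and $\phi_k\ge0$ give
\[
p\,y\cdot x_k'=\E_\tau\!\int_0^T\!\phi_k\,y^\top(Dv_k)\nu\,ds+o(1)
\le\E_\tau\!\int_0^T\!\phi_k\Big(h^k+\frac{|v_k|}k\Big)ds+o(1).
\]
The right side tends to $0$ in $L^1$ by \eqref{eq:phih}. Hence $y\cdot x'\le0$.
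\end{proof}

\subsection{From existence to a replication bound}

Consider the following local property.

\begin{enumerate}
\item[\textbf{(L)}] There are $u^0\in\U$ and $\varrho,N>0$ such that every $u\in\U$ with $[u-u^0]<\varrho$ is replicated by a pair $(x,v)$ with $\|v\|\le N$.
\end{enumerate}

Let $\Xi_N$ be the set of liabilities that have an optimizer of norm at most $N$. It is closed. Indeed, suppose $\xi_j\to\xi$ and the corresponding optimizers satisfy $u_j\weak u$. Then $J_\xi(u)\le\liminf_jJ_{\xi_j}(u_j)\le J_\xi(v)$ for all $v\in\U$. Consequently, by Baire's theorem,
\begin{equation}\label{eq:baire}
\text{either $\{\xi:S_\xi=\varnothing\}$ is a dense $G_\delta$, or some $\Xi_N$ contains a ball.}
\end{equation}

\begin{proposition}\label{prop:local}
Property (L) holds if $\A$ is closed. Under the hypotheses of Theorem~\ref{thm:mv}, it also holds if some $\Xi_N$ contains a ball.
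\end{proposition}

\begin{proof}
Suppose $\A$ is closed. The complete metric space $G_T(\U)$ is the union of the weakly compact sets $\{G_T(v):v\in\U,\ \|v\|\le N\}$, $N\ge1$. By Baire's theorem, one of them contains a ball of $G_T(\U)$. This gives (L).

Now let $\Xi_N$ contain a ball centred at $\xi_0$. Take $u^0\in S_{\xi_0}$, with $\zeta,Y,Z,\ell$ as in Lemma~\ref{lem:foc}.

\paragraph{Step 1: Choice of the coin.}
If $Y_0=0$, take $(\tau,y)=(0,0)$. Otherwise take $\tau=\tau_0$. In that case we claim that $Y_\tau$ is almost surely a strictly negative multiple of a fixed $y\in\{\pm\one\}$, and that $\ell_t=0$ on $K_t$ a.e.\ on $[0,\tau]$.

If $n>1$, then $\tau_0=0$ and $Y_0=\beta\one$, so $y=-\one$ works. If $n=1$, then a.e.\ on $[0,\tau_0]$ we have $D_tK_t=\R^d$. There (A2) also gives $B_tq=\vartheta_t\cdot D_tq$ on the span of $K_t$, for some $|\vartheta_t|\le\theta$. Since $\ell_t$ is bounded above on $K_t$, it follows that $Z_t=-\vartheta_tY_t$. Thus $\ell_t=0$ on $K_t$, and $Y/Y_0$ is a stochastic exponential on $[0,\tau_0]$. This proves the claim.

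Let $u\in\U$ with $[u-u^0]<\varrho$, where $\varrho$ is chosen below. Put $w=u1_{[0,\tau]}+u^01_{(\tau,T]}$. In every case, \eqref{eq:dual} gives $\E[\beta\zeta\cdot G_T(w-u^0)]=0$. Hence
\begin{equation}\label{eq:wopt}
\E[\beta\zeta\cdot G_T(v-w)]\le0\qquad\text{for all }v\in\U .
\end{equation}

\paragraph{Step 2: A nearby liability.}
Let $u^k$ be the switch from $w$ to $u$, and define
\[
\zeta_k=\pi_k''\zeta,\qquad \xi_k=\xi_0+\beta G_T(u^k-u^0)+\lambda^{-1}(\zeta_k-\zeta).
\]
By Lemma~\ref{lem:coin}(i) and (ii), $\E\zeta_k\to\one$ and
\[
\limsup_k\|\xi_k-\xi_0\|\le2\varrho\|\beta\|_\infty+\lambda^{-1}\|\zeta\|\sqrt{p/(1-p)} .
\]
Fix $\varrho$ and $p$, independently of $u$, so that the right side is less than the radius of the ball. For large $k$ there is then $v_k\in S_{\xi_k}$ with $\|v_k\|\le N$. The variables $\Delta_k=\beta G_T(v_k-u^k)$ are bounded in $L^2$, and
\[
\one-\lambda P_0(\beta G_T(u^k)-\xi_k)=\zeta_k+\one-\E\zeta_k .
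\]
Since $J_{\xi_k}(v_k)\le J_{\xi_k}(u^k)$, identity \eqref{eq:expand} yields
\begin{equation}\label{eq:var}
\frac\lambda2\Var\Delta_k\le\E[\zeta_k\cdot\Delta_k]+o(1).
\end{equation}

\paragraph{Step 3: Passage to the limit.}
By Lemma~\ref{lem:coin}, along a subsequence,
\[
\E[\zeta_k\cdot\Delta_k]\longrightarrow\E[Y_\tau\cdot x'']+\E[\beta\zeta\cdot G_T(v''-w)] .
\]
We have $y\cdot x''\ge0$, so $Y_\tau\cdot x''\le0$ by Step 1. The last term is nonpositive by \eqref{eq:wopt}. In view of \eqref{eq:var}, the limit is zero, $Y_\tau\cdot x''=0$, and $\Var\Delta_k\to0$.

Along a further subsequence, $\Delta_k$ converges in $L^2$ to a constant $\bar\Delta$, and $\one\cdot\bar\Delta=0$. Multiplying $\Delta_k/\beta$ by $\pi_k'$ and taking weak limits gives
\[
x'+G_T(v')-G_T(u)=\bar\Delta/\beta,\qquad\|v'\|\le N/\sqrt p .
\]
The vector $\bar\Delta/\beta$ is deterministic, since either $\beta$ is, or $n=1$ and $\bar\Delta=0$. The vector $x'$ is deterministic if $\tau=0$. In the remaining case $n=1$ and $Y_\tau\ne0$, so $x''=0$ and $x'=0$. Thus $(x'-\bar\Delta/\beta,v')$ replicates $u$, and (L) holds.
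\end{proof}

\begin{lemma}\label{lem:global}
If (L) holds, there is $C_0\ge1$ such that every $u\in\U$ is replicated by a pair $(x,v)$ with $\|v\|\le C_0(1+[u])$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:coin} with $(\tau,y)=(0,0)$ and $\sqrt p=\varrho/(2\varrho+[u-u^0])$. The switch $u^k$ from $u^0$ to $u$ satisfies $[u^k-u^0]<\varrho$ for large $k$. So it is replicated by some $(x_k,v_k)$ with $\|v_k\|\le N$, and we may assume $x_k\to x$. Multiplying by $\pi_k'$ and taking limits gives $x+x'+G_T(v')=G_T(u)$. Here $x'$ is deterministic and $\|v'\|\le N/\sqrt p$.
\end{proof}

\subsection{Riskless gains are bounded}

Let
\[
\mathcal Z_t=\{G_{\tau_t,T}(q):q\in\U\}\cap L^2(\F_{\tau_t})
\]
be the set of future gains and losses that can be locked in at time $\tau_t$. We have not assumed that these are limited. The next lemma deduces it from (L).

\begin{lemma}\label{lem:riskless}
If (L) holds, then $\mathcal Z_t$ is bounded in $L^2$ for every $t\in[0,T]$.
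\end{lemma}

\begin{proof}
We have $\mathcal Z_T=\{0\}$. It suffices to find $\delta\in(0,1)$ such that, for $t\le s\le t+\delta$, boundedness of $\mathcal Z_s$ implies boundedness of $\mathcal Z_t$. Let $Q$ bound $\mathcal Z_s$. Below, $C$ does not depend on $\delta,s,t$ or $Q$.

Put $\tau=\tau_t$, and let $\eta=G_{\tau,T}(q)\in\mathcal Z_t$ and $y\in\{\pm e_1,\dots,\pm e_n\}$. Apply Lemma~\ref{lem:coin} with $p=\delta$, and let $u^k$ be the switch from $0$ to $q$. Since $\tau_0\le\tau$, we have $\limsup_k[u^k]\le\sqrt\delta\|\eta\|$. By Lemma~\ref{lem:global}, $u^k$ is replicated by $(x_k,v_k)$ with
\[
\limsup_k\|v_k\|\le R:=C_0\big(1+\sqrt\delta\|\eta\|\big).
\]
Multiplying by $\pi_k'$ and taking limits gives
\begin{equation}\label{eq:eta}
\eta=x+x'+G_\tau(v')+G_{\tau,T}(v'),
\end{equation}
where $|x|+\|G_\tau(v')\|\le CR$, $\|v'\|\le R/\sqrt\delta$ and $y\cdot x'\le0$.

By \eqref{eq:eta}, $\tilde\eta=G_{\tau,T}(v')$ is $\F_\tau$-measurable. Consider the adapted process $V=\tilde\eta-G_{\tau,\cdot}(v')$ on $[\tau,T]$. Its value at $\tau_s$ is $G_{\tau_s,T}(v')$, which therefore lies in $\mathcal Z_s$. The inequality in (A2) holds on $[\tau\vee s,\tau_s]$, so Lemma~\ref{lem:back} gives $\|V_{\tau\vee s}\|\le CQ$. The interval $[\tau,\tau\vee s]$ has length at most $\delta$. Conditioning on $\F_\tau$ yields
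\[
\|\tilde\eta\|\le CQ+L\sqrt\delta\,\|v'\|\le CQ+LR .
\]
Now \eqref{eq:eta} and $y\cdot x'\le0$ give $\|(y\cdot\eta)^+\|\le C(Q+R)$. Summing over the $2n$ choices of $y$,
\[
\|\eta\|\le C(Q+1)+C\sqrt\delta\,\|\eta\| .
\]
Any $\delta$ with $C\sqrt\delta\le1/2$ has the required property.
\end{proof}

\subsection{Recovery of the wealth path}

\begin{proposition}\label{prop:path}
If (L) holds, then $\|\Lambda(u)\|\le C_0(1+[u])$ for every $u\in\U$.
\end{proposition}

\begin{proof}
Let $\mathcal C(u)$ be the set of pairs $(x,v)$ that replicate $u$ and satisfy $\|v\|\le C_0(1+[u])$. It is weakly compact, and it is nonempty by Lemma~\ref{lem:global}. The \emph{deficit} of any pair $(x,v)$ relative to $u$ is the process
\[
\Delta_s=G_s(u)-x-G_s(v).
\]
An \emph{audit} is a triple $(t,y,A)$ with $t\in[0,T]$, $y\in\mathcal Y$ and $A\in\F_{\tau_t}$. The pair \emph{passes} it if $\E[1_A\,y\cdot\Delta_{\tau_t}]\le0$. This is a weakly closed condition.

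We claim that, for every finite family of audits and every $u\in\U$, some element of $\mathcal C(u)$ passes them all. We argue by induction on the size of the family. The empty family is trivial. Given a nonempty family, single out an audit $(t,y,A)$ with the largest $t$, and put $\tau=\tau_t$.

\paragraph{Step 1: The audited strategy.}
Fix $\epsilon>0$. By Lemma~\ref{lem:riskless}, there is $\eta=G_{\tau,T}(q)\in\mathcal Z_t$ with
\begin{equation}\label{eq:best}
\E[1_A\,y\cdot\eta']\le\E[1_A\,y\cdot\eta]+\epsilon\qquad\text{for all }\eta'\in\mathcal Z_t .
\end{equation}
For $p\in(0,1/2)$, let $u^k$ be the switch from $u$ to $q$ associated with $(\tau,y)$. By the induction hypothesis, some $(x_k,v_k)\in\mathcal C(u^k)$ passes the other audits relative to $u^k$. We have
\[
\limsup_k\|v_k\|\le R_p:=C_0\big(1+[u]+\sqrt p\,[1_{(\tau,T]}(q-u)]\big).
\]
Along a subsequence $x_k\to x$, and Lemma~\ref{lem:coin} gives
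\begin{align}
x+x'+G_T(v')&=G_\tau(u)+\eta,\label{eq:heads}\\
x+x''+G_T(v'')&=G_T(u).\label{eq:tails}
\end{align}

\paragraph{Step 2: The limit nearly passes every audit.}
Let $\Delta$ be the deficit of $(x,v'')$ relative to $u$. The other audits take place no later than $\tau$. On $[0,\tau]$ we have $u^k=u$ and $v_k\weak v''$, so $(x,v'')$ passes them.

Since $v'=v''$ on $[0,\tau]$, equation \eqref{eq:heads} reads
\[
G_{\tau,T}(v')=\Delta_\tau+\eta-x' .
\]
The right side is $\F_\tau$-measurable, so it belongs to $\mathcal Z_t$. By \eqref{eq:best} and $y\cdot x'\le0$,
\[
\E[1_A\,y\cdot\Delta_\tau]\le\epsilon+\E[1_A\,y\cdot x']\le\epsilon .
\]

\paragraph{Step 3: Making the audit rare.}
Let $p\downarrow0$ with $\epsilon$ and $q$ fixed. The vectors $x$ stay bounded. From \eqref{eq:heads} and $\|v'\|\le R_p/\sqrt p$ we get $\|x'\|=O(p^{-1/2})$. Therefore
\[
\|x''\|=\frac p{1-p}\|x'\|\longrightarrow0,\qquad\limsup_{p\downarrow0}\|v''\|\le C_0(1+[u]).
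\]
By \eqref{eq:tails}, any weak cluster point of $(x,v'')$ lies in $\mathcal C(u)$. It passes the other audits, and it passes $(t,y,A)$ up to an error $\epsilon$. Letting $\epsilon\downarrow0$ and using weak compactness completes the induction.

\paragraph{Step 4: Identification.}
By the finite intersection property, some $(x,v)\in\mathcal C(u)$ passes every audit. Taking $y=\pm e_i$ and all $A\in\F_{\tau_t}$ shows that $\Delta_{\tau_t}=0$ for each $t$. By (A2) and Lemma~\ref{lem:back} on $[t,\tau_t]$, we get $\Delta_t=0$. The continuous process $\Delta$ thus vanishes identically, so $Bv=Bu$ and $Dv=Du$ a.e. Hence $|\Lambda(u)|\le|v|$ a.e.
\end{proof}

\begin{proposition}\label{prop:P}
Property (L) implies (P).
\end{proposition}

\begin{proof}
Suppose that $u\in\U$ vanishes outside a deterministic interval of length $\delta$. Then so does $\Lambda(u)$, and
\[
[u]=[\Lambda(u)]\le2\|Du\|+2L\sqrt\delta\,\|\Lambda(u)\| .
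\]
Choose $\delta$ with $4C_0L\sqrt\delta\le1$. Proposition~\ref{prop:path} gives $\|\Lambda(u)\|\le2C_0(1+2\|Du\|)$. Since $\Lambda$ acts pointwise, we can sum over a partition of $[0,T]$ to obtain
\[
\E\int_0^T\big(|\Lambda_t(u_t)|^2-C_1|D_tu_t|^2\big)\,dt\le C_1\qquad\text{for all }u\in\U .
\]
By Lemma~\ref{lem:point}, the process $a_t^2=\sup_{u\in K_t}\big(|\Lambda_t(u)|^2-C_1|D_tu|^2\big)$ is integrable. Thus (P) holds with $c=\sqrt{C_1}$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Under (P), $\Lambda(u)$ is tame for every $u\in\U$. Proposition~\ref{prop:suff}(i) then gives (ii). Weak compactness shows that (ii) implies (iii). Propositions~\ref{prop:local} and~\ref{prop:P} show that (iii) implies (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mv}]
Under (P), Proposition~\ref{prop:suff}(ii) applies with $v=\Lambda(u)$. It gives existence and the norm bound. If (P) fails, Propositions~\ref{prop:local} and~\ref{prop:P} show that no $\Xi_N$ contains a ball. Then \eqref{eq:baire} gives the first assertion in (b).

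The statements on $u_\xi^\eps$ follow from the usual Tikhonov argument, as in \cite[Section 4]{ZL}. For every $v\in\U$,
\[
J_\xi(u_\xi^\eps)+\tfrac\eps2\|u_\xi^\eps\|^2\le J_\xi(v)+\tfrac\eps2\|v\|^2 .
\]
So any weak limit of $u^\eps_\xi$ along a sequence $\eps\downarrow0$ lies in $S_\xi$. If $S_\xi=\varnothing$, this forces $\|u^\eps_\xi\|\to\infty$. Otherwise, taking $v=u_\xi^\dagger$ gives $\|u_\xi^\eps\|\le\|u_\xi^\dagger\|$. Then $u_\xi^\dagger$ is the only weak cluster point, and the convergence is strong.
\end{proof}

\section{Complete markets and redundant-asset models}

\subsection{Complete markets with a concave drift}

Assumption (A2) excludes complete markets in which money can be burnt, such as \eqref{eq:fund} with $d=1$ and $f>0$. In such markets only efficient positions matter. For $n=1$, define the maximal drift
\[
g_t(z)=\sup\{B_tu:\ u\in K_t,\ D_tu=z\},\qquad z\in\R^d .
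\]
It is concave in $z$. The counterpart of (P) is the following.

\begin{enumerate}
\item[\textbf{(P$^+$)}] There are $0\le a\in\Htwo$ and a constant $c$ such that, for a.e.\ $(t,\omega)$ and every $z\in\R^d$, some $v\in K_t$ satisfies $D_tv=z$, $B_tv=g_t(z)$ and $|v|\le a_t+c|z|$.
\end{enumerate}

\begin{theorem}\label{thm:complete}
Let $n=1$ and assume (A1). Suppose that, for a.e.\ $(t,\omega)$, the function $g_t$ is finite on $\R^d$ and Lipschitz with a fixed constant $\theta$. Then conclusions (a) and (b) of Theorem~\ref{thm:mv} hold with (P) replaced by (P$^+$).
\end{theorem}

\begin{proof}
The normalization of Section~3.2 applies. The formula $g_t(z)=\sup_{u\in K_t}\{B_tu-\theta|D_tu-z|\}$ shows that $g$ is predictable. Write $\partial g_t$ for its superdifferential. The Tikhonov statements follow as before, so we consider only existence.

\paragraph{Step 1: Sufficiency.}
Under (P$^+$), $g(0)\in\Htwo$. Fix $u\in\U$. For $s\ge0$, solve the Lipschitz BSDE
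\[
dV^s=g(z^s)\,dt+z^s\,dW,\qquad V_T^s=G_T(u)+s/\beta .
\]
By the comparison and stability theorems \cite{EPQ}, $V_0^0\le0$, the map $s\mapsto V_0^s$ is continuous, and $V_0^s\ge V_0^0+s/\|\beta\|_\infty$. Choose $s$ with $V_0^s=0$. Let $v_t$ be the position of least norm in $K_t$ with exposure $z_t^s$ and drift $g_t(z_t^s)$. Then $v$ is tame and $J_\xi(v)=J_\xi(u)-s$. Proposition~\ref{prop:suff}(ii) applies.

\paragraph{Step 2: Optimal portfolios are efficient.}
For predictable $|\vartheta|\le\theta$, let $\Gamma^\vartheta$ be the terminal value of the stochastic exponential of $-\int\vartheta\cdot dW$. Put $\zeta^\vartheta=\beta^{-1}\Gamma^\vartheta/\E[\beta^{-1}\Gamma^\vartheta]$.

Let $v\in S_\xi$, with $\zeta,Y,Z$ as in Lemma~\ref{lem:foc}. The function $z\mapsto Y_tg_t(z)+Z_t\cdot z$ is bounded above, so $|Z_t|\le\theta|Y_t|$. Thus $Z=-\vartheta Y$ with $|\vartheta|\le\theta$, and $Y_T=Y_0\Gamma^\vartheta$. Since $\E[Y_T/\beta]=1$, we have $Y>0$ and $\zeta=\zeta^\vartheta$. The maximum condition now gives $Bv=g(Dv)$ and $\vartheta\in\partial g(Dv)$.

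In particular, $g(0)\in\Htwo$ as soon as one liability has an optimizer. For $z\in\Htwo$ and predictable $\vartheta\in\partial g(z)$, we can then define
\[
H(z)=\int_0^Tg(z)\,dt+\int_0^Tz\,dW,\qquad\xi(z,\vartheta)=\beta H(z)+\zeta^\vartheta/\lambda .
\]
We have shown that $v\in S_\xi$ implies $\xi=\xi(Dv,\vartheta)$ up to a constant, for some $\vartheta\in\partial g(Dv)$.

\paragraph{Step 3: The liability determines the exposure.}
Suppose that $\xi(z,\vartheta)-\xi(z',\vartheta')$ is constant, and put $\Delta=\beta(H(z')-H(z))$. Then $\lambda P_0\Delta=\zeta^\vartheta-\zeta^{\vartheta'}$. Concavity of $g$ and Girsanov's theorem give
\[
\E[\zeta^\vartheta\Delta]\le0\le\E[\zeta^{\vartheta'}\Delta].
\]
Subtracting shows that $\Delta$ is constant, and the same inequalities then give $\Delta=0$. By Lemma~\ref{lem:back}, $z'=z$.

\paragraph{Step 4: Necessity.}
By \eqref{eq:baire}, it remains to prove (P$^+$) when $\Xi_N$ contains a ball. Adding a constant to a liability does not change its optimizers. By Step 2, we may therefore take the centre to be $\xi(z^0,\vartheta^0)$. Define
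\[
\kappa_t(z)=\min\{|v|:\ v\in K_t,\ D_tv=z,\ B_tv=g_t(z)\},\qquad\min\varnothing=\infty .
\]
This function is lower semicontinuous in $z$.

Fix $z\in\Htwo$ and a predictable $\vartheta\in\partial g(z)$. Apply Lemma~\ref{lem:coin} with $(\tau,y)=(0,0)$, and let $F_k=\{M_k=1\}$. Let $(z^k,\vartheta^k)$ equal $(z,\vartheta)$ after $\rho_k$ on $F_k$, and equal $(z^0,\vartheta^0)$ otherwise. The difference $\Gamma^{\vartheta^k}-\Gamma^{\vartheta^0}$ vanishes off $F_k$ and is bounded in $L^4$ by a constant depending on $\theta$ and $T$. Hence
\[
\limsup_k\|\xi(z^k,\vartheta^k)-\xi(z^0,\vartheta^0)\|\le C\big(\sqrt p\,\|z-z^0\|+p^{1/4}\big).
\]
Take $\sqrt p=c_1/(1+\|z\|)$, with $c_1$ small and independent of $z$. Then $\xi(z^k,\vartheta^k)\in\Xi_N$ for large $k$. By Steps 2 and 3, its optimizers have exposure $z^k$ and drift $g(z^k)$. Therefore
\[
\E\Big[1_{F_k}\int_{\rho_k}^T\kappa_t(z_t)^2\,dt\Big]\le N^2 .
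\]
Truncate $\kappa$, let $k\to\infty$, and remove the truncation. This gives $p\|\kappa(z)\|^2\le N^2$. Thus $\|\kappa(z)\|^2\le C_1(1+\|z\|^2)$ for all $z\in\Htwo$. Lemma~\ref{lem:point}, with $f_t(z)=\kappa_t(z)^2-C_1|z|^2$, yields (P$^+$).
\end{proof}

\subsection{Constant coefficients}

\begin{corollary}\label{cor:const}
Let $n=1$, let $\mu$, $\sigma$ and the nonempty closed convex set $K$ be constant, and let $r$ be bounded and predictable. Then either every liability has an optimal portfolio, or a dense $G_\delta$ set of liabilities has none. The first alternative occurs exactly in the following cases:
\begin{enumerate}
\item[(i)] $\sigma^\top K^\infty\ne\R^d$, and (P) holds with a constant $a$;
\item[(ii)] $\sigma^\top K^\infty=\R^d$, $g$ is finite, and (P$^+$) holds with a constant $a$.
\end{enumerate}
Suppose moreover that $K$ is a polyhedron, and let $K_0=\{q\in K^\infty:\sigma^\top q=0\}$. When $\sigma^\top K^\infty\ne\R^d$, the first alternative occurs if and only if $\mu^\top q=0$ on $K_0$. When $\sigma^\top K^\infty=\R^d$, it occurs if and only if $\mu^\top q\le0$ on $K_0$.
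\end{corollary}

\begin{proof}
For constant data, $a$ can be taken constant in (P) and (P$^+$). If $\sigma^\top K^\infty\ne\R^d$, apply Theorem~\ref{thm:mv}. Otherwise every $z'\in\R^d$ equals $\sigma^\top q$ for some $q\in K^\infty$ with $|q|\le C|z'|$. Hence $g(z+z')\ge g(z)-C|z'|$, and $g$ is either Lipschitz or identically $+\infty$. In the first case apply Theorem~\ref{thm:complete}. In the second, Lemma~\ref{lem:foc} would force $Y\le0$ at any optimizer. This contradicts $\E[Y_T/\beta]=1$, so no liability has an optimizer.

Let $K$ be a polyhedron. Its image $\widehat K$ under $u\mapsto(\mu^\top u,\sigma^\top u)$ is a polyhedron whose recession cone is the image of $K^\infty$. By Hoffman's bound \cite{Ho}, each $(b,z)\in\widehat K$ has a preimage in $K$ of norm at most $C(1+|b|+|z|)$. So (P) is equivalent to a bound $|b|\le C(1+|z|)$ on $\widehat K$. This holds exactly when neither $(1,0)$ nor $(-1,0)$ is a recession direction of $\widehat K$, that is, when $\mu^\top q=0$ on $K_0$.

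If $\sigma^\top K^\infty=\R^d$, the linear program defining $g(z)$ is bounded exactly when $\mu^\top q\le0$ on $K_0$. Its value is then attained and Lipschitz in $z$, and Hoffman's bound gives (P$^+$).
\end{proof}

In \eqref{eq:fund}, $K_0$ is the ray through $(1,1)$, and this position has drift $-f$. This proves the claims made in the introduction.

\subsection{Further examples}

\begin{example}\rm
Take the two identical assets of \cite[Section 5]{ZL}, whose control-to-wealth operator has closed range. Impose the convex constraint $u_1-u_2\ge(u_1+u_2)^2$. The market price of risk is constant, and every exposure is available. However, the smallest feasible position grows quadratically with the exposure. So (P) fails, and a generic liability has no optimal portfolio.
\end{example}

\begin{example}\rm
The market without an optimizer in \cite[Section 4.2]{ZL} has one asset, with $\sigma_t=t$ and a constant market price of risk. Add a predictable position limit $|u_t|\le h_t$, where $0\le h_t\le\infty$. Condition (P) reads $(1-ct)|u|\le a_t$ for $|u|\le h_t$. Thus every liability has an optimizer if and only if $\E\int_0^\delta h_t^2\,dt<\infty$ for some $\delta>0$.
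\end{example}

The last example shows that, outside the hypotheses of our theorems, existence can depend on the order in which market regimes occur. Conditions such as (P) and (P$^+$) do not see this order.

\begin{example}\label{ex:order}\rm
Let $n=d=1$, $T=2$, $r=0$, $x_0=0$, $Bu=-u_1-u_2$ and $Du=u_1-u_2$. In regime I, $K=\R_+^2$, and the available drifts $b$ and exposures $z$ are those with $b\le-|z|$. In regime II, $K=\{u_1=u_2\ge0\}$, so that $b\le0$ and $z=0$.

Suppose regime II holds on $[0,1]$ and regime I on $(1,2]$. Given $u\in\U$, solve $dV=-|z|\,dt+z\,dW$ on $[1,2]$ with $V_2=G_2(u)$. By comparison, $V_1\le G_1(u)\le0$. Let $v$ vanish on $[0,1]$, and let it have drift $V_1-|z|$ and exposure $z$ afterwards. Then $v\in\U$, $G_2(v)=G_2(u)$ and $\|v\|\le C\|G_2(u)\|$. Since $\E G_2(u)\le0$, terminal wealth is bounded in $L^2$ along any minimizing sequence. Hence every liability has an optimizer, although both (P) and (P$^+$) fail.

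Now reverse the order. Let $F=\{W_2>W_1\}$, and put
\[
\zeta=2\cdot1_F,\qquad V=-1_{F^c},\qquad\xi=V+\zeta/\lambda .
\]
Since $\zeta\ge0$ and $\E_1\zeta=1$, we have $\E[\zeta G_2(u)]\le0=\E[\zeta V]$ for all $u\in\U$. The claims $\E_tV\le0$ are attainable for $1\le t<2$, and they converge to $V$. By the expansion \eqref{eq:expand}, taken around the claim $V$, an optimizer would have $G_2(u)=V$. But every $u\in\U$ satisfies $\|G_2(u)-\E_tG_2(u)\|^2=O(2-t)$ as $t\uparrow2$, whereas $\|V-\E_tV\|^2$ is of exact order $\sqrt{2-t}$. So $S_\xi=\varnothing$.
\end{example}

\section{Conclusion}

For bounded random coefficients and closed convex constraints satisfying (A2), closedness of attainable wealth is equivalent to the pointwise condition (P). For one account, the same condition separates existence of mean-variance optimizers for all liabilities from nonexistence for generic ones. It thereby determines when vanishing Tikhonov regularization converges for every liability. For one account with constant data, the classification needs no further assumption. Markets that alternate between incomplete phases and complete phases violating (A2) are not classified here, and Example~\ref{ex:order} shows that a criterion for them must take the order of the phases into account.

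\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:back}]
Let $k=1+2\theta^2$. The drift of $e^{kt}|V_t|^2$ is
\[
e^{kt}\big(k|V|^2+2V\cdot b+|z|^2\big)\ge e^{kt}\big(\tfrac12|z|^2-\alpha^2\big).
\]
The stochastic integral is a true martingale, because $\sup_{[\rho,\rho']}|V|\in L^2$ and $z\in\Htwo$. Integrate from $\rho$ to $\rho'$ and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Let $u^1=0,u^2,\dots$ be bounded predictable selections that are pointwise dense in $H_t$. By lower semicontinuity, $\sup_{H_t}f_t=\sup_jf_t(u_t^j)$. For each $k$, pasting $u^1,\dots,u^k$ along predictable sets gives a selection $u\in\Htwo$ with $f(u)=\max_{j\le k}f(u^j)\ge0$. The claim follows by monotone convergence.
\end{proof}

\end{document}
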